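# Can Marton Coding Achieve Individual Secrecy Capacity? A Corrected Inner Bound and Classes of Channels Where It Is Tight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individual secrecy over a two-receiver discrete memoryless broadcast channel requires each message, taken alone, to be hidden from an external eavesdropper. Tan, Ong and Asadi stated a rate region for Marton coding under this requirement. We show that their region is not achievable in general. We replace it by a region that is achievable on every channel with strong secrecy and that accounts for the rate of the encoder's private randomness. It contains the inner bound of Chen, Koyluoglu and Sezgin, strictly on some channels.

We then prove converses at every randomness rate. When the eavesdropper is a degraded version of each receiver, the new region is the capacity region of semi-deterministic channels, of more capable channels, and of all products of such channels. With such an eavesdropper and otherwise arbitrary receivers, it contains every achievable point that a deterministic encoder cannot reach. We also solve products of channels whose three outputs are ordered by degradation, in any order. The region is not tight for all channels.

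## I. Introduction

### A. Background

Wiretap coding [1], [2] hides a message by spending part of the channel's rate on dummy randomness. When several messages are sent and each only has to be hidden on its own, one message can replace that randomness for another. For a single receiver, this idea goes back to Carleial and Hellman [3] and was developed by Kobayashi et al. [4]. Watanabe and Oohama [5] determined how much dummy randomness is needed to protect one confidential message.

For two receivers, Chen et al. [6] gave a general inner bound under individual secrecy, and capacity regions for some channels with ordered receivers. Mansour et al. [7] gave another general inner bound, which uses one-time pads, and solved the degraded case. The exact results known to us for this model all need one receiver to be less noisy than the other, and all leave the encoder's randomness unlimited. More is known under joint secrecy, where Ekrem and Ulukus [8] treated degraded and parallel channels, and Benammar and Piantanida [9] treated classes of deterministic, semi-deterministic and less noisy channels.

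Tan, Ong and Asadi [10] proposed that the spare codewords of a Marton code [11] can provide individual secrecy with no dummy randomness. They stated a rate region for a deterministic encoder, which is our starting point.

### B. Contributions

The region of [10, Theorem 1] contains unachievable points, even on a degraded channel (Proposition 1). No valid region can therefore contain it on every channel. We prove the following in its place.

- **An inner bound for every channel** (Theorem 1). It has strong secrecy, includes the randomness rate, and gives a condition under which the encoder is deterministic. Compared with [6, Theorem 10], it has a larger sum-rate bound and no side constraint on the auxiliary variables.
- **Matching converses at every randomness rate** (Theorem 2). With a degraded eavesdropper, these cover all products of semi-deterministic and more capable channels. They also cover otherwise arbitrary receivers if the eavesdropper always obtains at least half the mutual information of a fixed one of them. A third class has deterministic receivers and an eavesdropper degraded with respect to the pair.
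- **The exact gain from private randomness** for every channel with a degraded eavesdropper (Theorem 3).
- **The capacity region of products of degraded channels**, with the eavesdropper in any position in each component (Theorem 4).

Several tools are borrowed. The achievability proof uses the random binning method of Yassaee et al. [12] and a resolvability estimate in the tradition of Han and Verdú [13]. The converse adapts the product-channel argument of Geng et al. [14], who solved two-component products without secrecy. The additional step is to make one choice of auxiliary variables serve the sum-rate, secrecy and randomness bounds together.

### C. Paper Organization

Section II defines the problem. Section III states the results, and Section IV discusses their limits. The proofs are in the appendices.

## II. System Model

All alphabets are finite and logarithms are to base 2. We write $\|\cdot\|$ for the $\ell_1$ norm, $\mu$ for a uniform distribution, and $\emptyset$ for a constant random variable. A quantity is *exponentially small* if it is at most $2^{-cn}$ for some $c>0$ and all large $n$.

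The channel $p(y_1,y_2,z|x)$ is memoryless. Receiver $i$ observes $Y_i^n$. The eavesdropper observes $Z^n$, and its marginal channel is $W(z|x)$.

*Definition 1:* A code of length $n$ has message sets $\mathcal M_1,\mathcal M_2$, a randomness set $\mathcal T$, codewords $x^n(m_1,m_2,\tau)$, and decoders $\hat M_i(Y_i^n)$. The variables $M_1,M_2,T$ are independent and uniform on these sets. Everyone knows the code, but only the encoder knows $T$. The encoder is *deterministic* if $|\mathcal T|=1$.

A triple $(R_1,R_2,\rho)$ is *achievable* if some sequence of codes satisfies, for $i=1,2$,

$$\tfrac1n\log|\mathcal M_i|\to R_i,\qquad \limsup\tfrac1n\log|\mathcal T|\le\rho,\qquad \Pr\{\hat M_i\ne M_i\}\to0,\qquad \tfrac1nI(M_i;Z^n)\to0.$$

Secrecy is *strong* if $I(M_i;Z^n)\to0$. Let $\mathcal C$ be the set of achievable triples, and let $\mathcal C_{\rm det}$ be the set of rate pairs achievable with deterministic encoders. A diagonal argument shows that these sets and their strong-secrecy versions are closed. A code for the $\ell$-fold extension of a channel gives a code for the channel itself, with leftover symbols fixed.

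We use the following classes.

- The *eavesdropper is degraded* if $Z$ is a stochastically degraded version of $Y_1$ and also of $Y_2$.
- A channel is *semi-deterministic* if $Y_1$ or $Y_2$ is a function of $X$.
- A channel is *more capable* if $I(X;Y_1)\ge I(X;Y_2)$ for all $p(x)$, or if the reverse holds for all $p(x)$.
- A channel is a *product* of $L\ge1$ components if its input and its three outputs are $L$-tuples and its transition law factorizes accordingly.

## III. From Marton Coding to Individual Secrecy Capacity

### A. Brief Review of Two Existing Regions

The region stated in [10] is the union over $p(u_1,u_2,x)$ of the pairs satisfying, for $i=1,2$,

$$R_i<I(U_i;Y_i)-I(U_i;Z),\qquad R_1+R_2<I(U_1;Y_1)+I(U_2;Y_2)-I(U_1;U_2),\tag{1}$$

$$R_i<2I(U_i;Y_i)-2I(U_1;U_2),\qquad R_{3-i}>2I(U_i;Z),\qquad R_1+R_2>2I(U_1;U_2).\tag{2}$$

For the region of [6, Theorem 10], put

$$a_i=I(U_i;Y_i|U_0)-I(U_i;Z|U_0),\qquad c_i=I(U_0;Y_i)-I(U_0;Z),$$

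and $a_i^+=\max\{a_i,0\}$. That region allows unlimited randomness and is given by

$$R_i\le a_i^++c_i,\qquad \max_iR_i\le a_1^++a_2^++\min_jc_j,\qquad R_1+R_2\le a_1^++a_2^++\min_jI(U_0;Y_j).\tag{3}$$

Its auxiliary variables must obey a side constraint, which is equivalent to

$$I(U_1;U_2|U_0,Z)=0.\tag{4}$$

### B. An Intuition and a Counterexample

The secrecy analysis in [10, Appendix D] replaces $I(U_1^n;Z^n)$ by $nI(U_1;Z)$. This treats the second codeword as memoryless noise. However, the eavesdropper knows the second codebook and can exploit it.

**Proposition 1.** Let $X=(X_a,X_b)$ be a pair of bits. Let $Z=X_a\oplus X_b$, $Y_1=X$ and $Y_2=(Z,\tilde X_b)$, where $\tilde X_b$ is $X_b$ erased with probability $1/2$. The region (1)–(2) contains $(0,1)\times(0,\frac12)$. Yet every achievable triple has $R_1+R_2\le1$.

*Proof:* See Appendix A.

Informally, each message must fit inside the eavesdropper's uncertainty about the *pair* of codewords. The two messages may share that uncertainty, so the sum-rate bound needs no secrecy penalty. A separate condition is needed to fix the codewords in advance: given either message, enough codewords must remain to cover the eavesdropper's output. The next two lemmas make these requirements precise.

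### C. Binning and Preselection

The first lemma is a variant of the binning theorem of [12]. One index, $D_0$, need not be close to uniform.

**Lemma 1.** Let $(V_1^n,V_2^n,G^n)$ be i.i.d. copies of $(V_1,V_2,G)$. Let $D_0$ be any function of $(V_1^n,V_2^n)$ with $N_0$ values. For $i=1,2$, let $D_i=\varphi_i(V_i^n)$, where the $\varphi_i$ are independent, uniformly random maps into sets of size $N_i$. Suppose that $\frac1n\log N_j\to b_j$ and

$$b_0+b_i<H(V_i|G)\quad(i=1,2),\qquad b_0+b_1+b_2<H(V_1,V_2|G).$$

Then $\mathbb E\|P_{D_1D_2D_0G^n}-\mu\times P_{D_0G^n}\|$ is exponentially small, uniformly in the function defining $D_0$.

*Proof:* See Appendix B.

**Lemma 2.** Let $\bar P$ be the law induced by independent uniform messages, a stochastic encoder $\bar P(x^n|m_1,m_2)$, the channel and two decoders. For a distribution $\nu$ on $\mathcal Z^n$ and $\gamma>0$, put

$$\xi=\bar P\{W^n(Z^n|X^n)>\gamma\nu(Z^n)\}.$$

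Draw each codeword $x^n(m_1,m_2,\tau)$ independently from $\bar P(\cdot|m_1,m_2)$, and let $P$ be the law of the resulting code. Its expected error probabilities equal those under $\bar P$, and

$$\mathbb E\|P_{M_iZ^n}-\bar P_{M_iZ^n}\|\le2\xi+\sqrt{\frac{\gamma}{|\mathcal M_{3-i}||\mathcal T|}},\qquad i=1,2.$$

*Proof:* See Appendix C.

### D. Necessary Conditions With a Degraded Eavesdropper

Achievability depends only on the three marginal channels. If the eavesdropper is degraded, we may therefore use a joint law

$$W(z|x)\,p(y_1|x,z)\,p(y_2|x,z)$$

under which both $X\to Y_i\to Z$ are Markov chains. The output $(Y_i,Z)$ is then statistically equivalent to $Y_i$, so we may replace $Y_i$ by it. Thus we may assume that $Z$ is a function of each $Y_i$.

Consider a product of $L$ such components and a code of length $n$. Number the $N=nL$ component uses in any order, and define

$$Q_t=Z^{t-1},\qquad K_t=(Y_1^{t-1},Y_{2,t+1}^N),\qquad A_t=(K_t,M_1),\qquad B_t=(K_t,M_2),$$

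$$\alpha_t=I(A_t;Y_{1t}|K_t)+I(X_t;Y_{2t}|A_t),\qquad \beta_t=I(B_t;Y_{2t}|K_t)+I(X_t;Y_{1t}|B_t).$$

Put $\lambda_n=\frac1nI(X^N;Z^N)$.

**Lemma 3.** Any sequence of codes achieving $(R_1,R_2,\rho)$ on such a product satisfies

$$\lambda_n=\frac1n\sum_tI(X_t;Z_t|Q_t)\le\rho+\min_iR_i+o(1),\tag{5}$$

$$R_1\le\frac1n\sum_tI(A_t;Y_{1t}|Z_t,Q_t)+o(1),\qquad R_2\le\frac1n\sum_tI(B_t;Y_{2t}|Z_t,Q_t)+o(1).\tag{6}$$

Moreover, uniformly in $j\in\{1,2\}$ and $0\le m\le N$,

$$\max\{R_1+R_2,\ \max_iR_i+\lambda_n\}\le\frac1n\Big[\sum_tI(K_t;Y_{jt}|Q_t)+\sum_{t\le m}\beta_t+\sum_{t>m}\alpha_t\Big]+o(1).\tag{7}$$

Relation (5) holds without any degradedness assumption.

*Proof:* See Appendix D.

### E. Achievable Individual Secrecy Rate Region

For a distribution $p(q,u_0,u_1,u_2,x)$, write $V_i=(U_0,U_i)$ and $U=(U_0,U_1,U_2)$. Define

$$\begin{aligned}
E_i&=I(V_i;Y_i|Q)-I(V_i;Z|Q),\\
S_j&=I(U_0;Y_j|Q)+I(U_1;Y_1|U_0,Q)+I(U_2;Y_2|U_0,Q)-I(U_1;U_2|U_0,Q),\\
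S&=\min\{S_1,S_2\},\qquad \Gamma=I(U;Z|Q),\qquad \Lambda=I(X;Z|Q).
\end{aligned}$$

Here $S$ is Marton's sum rate without secrecy, and $\Gamma\le\Lambda$. Let $\mathcal R$ be the closure of the set of nonnegative triples that satisfy, for some such distribution,

$$R_i\le E_i\quad(i=1,2),\tag{8a}$$

$$R_1+R_2\le S,\tag{8b}$$

$$\max\{R_1,R_2\}\le S-\Gamma,\tag{8c}$$

$$\rho+\min\{R_1,R_2\}\ge\Lambda.\tag{8d}$$

**Theorem 1.** On every channel, every triple in $\mathcal R$ is achievable with strong secrecy. If (8a) and (8b) hold and $\min\{R_1,R_2\}>\Lambda$, then $(R_1,R_2)$ is achievable with strong secrecy and a deterministic encoder.

*Proof:* See Appendix E.

*Remark 1 (comparison with [10]).* Take $Q=U_0=\emptyset$. The deterministic statement keeps (1), replaces the five inequalities in (2) by $\min\{R_1,R_2\}>I(X;Z)$, and strengthens the secrecy criterion. By (5), every deterministic code obeys the corresponding multi-letter condition $\frac1nI(X^n;Z^n)\le\min_iR_i+o(1)$.

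*Remark 2 (comparison with [6] and [9]).* For large $\rho$, the region $\mathcal R$ contains (3)–(4). To see this, take $Q=\emptyset$ and replace $U_i$ by a constant whenever $a_i<0$. This preserves (3) and (4). The chain rule gives

$$E_i=a_i+c_i,\qquad S-\Gamma=a_1+a_2+\min_jc_j-I(U_1;U_2|U_0,Z).$$

Under (4), the bounds (8a) and (8c) therefore coincide with the first two in (3), while (8b) exceeds the third by $I(U_1,U_2;Z|U_0)$.

The quantities $E_i$ and $S-\Gamma$ also appear in the joint secrecy bound [9, Theorem 2]. There, $S-\Gamma$ limits the sum of the rates rather than their maximum.

*Remark 3 (a strict gain over [6] and [10]).* Take the Blackwell channel, with $X\in\{0,1,2\}$ and $Y_i=\mathbf 1\{X=i\}$. Let $Z=X$ with probability $1/3$, and let $Z$ be an erasure otherwise. For $p(x)=(0.1,0.45,0.45)$, $U_i=Y_i$ and $Q=U_0=\emptyset$, we get

$$E_i>0.66,\qquad S>1.36,\qquad \Lambda<0.46.$$

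So a deterministic encoder achieves $(0.66,0.66)$, with sum rate $1.32$.

The region (1)–(2) is empty on this channel. Indeed, $I(U_i;Y_i)\le3I(U_i;Z)$, so it requires both $R_1<2I(U_1;Z)<R_2$ and $R_2<2I(U_2;Z)<R_1$.

In (3), constraint (4) makes $U_1$ and $U_2$ independent given $U_0$. Since $a_i\le\frac23I(U_i;X|U_0)$, this gives $a_1^++a_2^+\le\frac23H(X|U_0)$. Also $\min_jI(U_0;Y_j)\le1-\frac12H(X|U_0)$, because the two binary outputs determine $X$. The sum rate in (3) is thus at most $1+\frac16\log3<1.27$, even with unlimited randomness.

### F. Individual Secrecy Capacity Regions

**Theorem 2.** We have $\mathcal C=\mathcal R$, under both weak and strong secrecy, in each of the following cases.

(a) The channel is a product of any number of components. Each component has a degraded eavesdropper and is semi-deterministic or more capable. The type and the roles of the receivers may vary between components.

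(b) The eavesdropper is degraded, and for some $k\in\{1,2\}$ we have $I(X;Y_k)\le2I(X;Z)$ for all $p(x)$.

(c) Both $Y_1$ and $Y_2$ are functions of $X$, and $Z$ is a degraded version of the pair $(Y_1,Y_2)$.

**Theorem 3.** On every channel with a degraded eavesdropper,

$$\mathcal C=\mathcal R\ \cup\ \big(\mathcal C_{\rm det}\times[0,\infty)\big).$$

In particular, suppose a rate pair is achievable, but not with a deterministic encoder. Then the least randomness rate it needs is $\min\{\rho:(R_1,R_2,\rho)\in\mathcal R\}$.

**Theorem 4.** Consider a product in each of whose components $Y_1,Y_2,Z$ are totally ordered by degradation, in any order. Modify each component in two steps.

1. If $Z$ is above both receivers, replace it by the output of the stronger receiver.
2. If the weaker receiver is now below $Z$, replace its output by $Z$.

Then $\mathcal C$ equals the region $\mathcal R$ of the modified channel.

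*Proof of Theorems 2–4:* See Appendix F.

*Remark 4.* For a single component with a degraded eavesdropper, the formula simplifies. If $Y_1$ is a function of $X$, then $\mathcal C$ is the closure of the union over $p(q,v,x)$ of the triples satisfying (8d) and

$$\begin{aligned}
R_1&\le I(X;Y_1|Q)-I(X;Z|Q),\\
R_2&\le I(V;Y_2|Q)-I(V;Z|Q),\\
R_1+\max\{R_2,I(X;Z|Q)\}&\le I(V;Y_2|Q)+I(X;Y_1|V,Q).
\end{aligned}$$

If instead $Y_1$ is more capable than $Y_2$, add $R_1+R_2\le I(X;Y_1|Q)$. Achievability uses $U=(\emptyset,Y_1,V)$ and $U=(V,X,\emptyset)$, respectively. The converse is Lemma 3 with $V=B_t$ and $(j,m)=(2,N)$, and with $(j,m)=(1,0)$ for the added inequality.

*Remark 5.* Case (b) is a counterpart of [6, Theorem 9]. That result needs ordered receivers, although it allows a more noisy eavesdropper in place of a degraded one. Case (c) allows an arbitrary eavesdropper whenever $(Y_1,Y_2)$ determines $X$, as in Remark 3.

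## IV. Discussion and Conclusion

Marton coding with a deterministic encoder does ensure individual secrecy, once (8a) and (8b) hold and both rates exceed $I(X;Z|Q)$. If the smaller rate falls short, private randomness can make up the difference, subject to (8c). On the channels of Theorem 2, no code gives a better trade-off among the three rates. On other channels, we have not compared $\mathcal R$ with the general inner bound of [7].

Some restriction on the receivers is necessary in Theorem 2. For constant $Z$, the region $\mathcal R$ reduces to Marton's region, which is not always optimal [15].

The eavesdropper can also make $\mathcal R$ loose. Let $Y_1$ and $Y_2$ be bits $X_a$ and $X_b$, each erased with probability $1/2$, and let $Z=X_a\oplus X_b$. In the spirit of [16], use the same capacity-achieving linear code for both messages. Then $Z^n$ is the codeword of $M_1\oplus M_2$, so $(\frac12,\frac12)\in\mathcal C_{\rm det}$.

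To bound $\mathcal R$ on this channel, put $e_1=H(X_a|V_1,Q)$, $e_2=H(X_b|V_2,Q)$ and $h=H(X_a|V_2,Q)$. Then (8a) gives $e_i\le1-2R_i$, while

$$S\le I(V_2;Y_2|Q)+I(X;Y_1|V_2,Q)\le\tfrac{1+h}2,\qquad \Gamma\ge H(Z|V_2,Q)-e_1-e_2\ge h-e_1-2e_2.$$

Adding (8b) and (8c) yields $2R_1+R_2\le1+e_1+2e_2$. Hence $4R_1+5R_2\le4$ on $\mathcal R$, which excludes $(\frac12,\frac12)$. The capacity region for a general eavesdropper is not settled here.

## Appendix A

*Proof of Proposition 1:* Let $U_1=X_a$ and $U_2=X_b$ be independent and uniform. Then $I(U_1;Y_1)=1$, $I(U_2;Y_2)=\frac12$, and $I(U_i;Z)=I(U_1;U_2)=0$. This proves the first claim.

On any channel, secrecy and Fano's inequality give

$$nR_i\le I(M_i;Y_i^n|Z^n)+o(n).\tag{9}$$

Put $h=H(X_b^n|M_2,Z^n)$. For every set $s$ of positions,

$$H(X_{b,s}|M_2,Z^n)+H(X_{b,s^c}|M_2,Z^n)\ge h.$$

The unerased set is independent of $(M_2,X^n)$, has mean size $n/2$, and has the same law as its complement. Hence (9) gives $nR_2\le(n-h)/2+o(n)$. It also gives

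$$nR_1\le H(X_b^n|Z^n)+o(n)\le nR_2+h+o(n).$$

Eliminating $h$ yields $R_1+R_2\le1$. ∎

## Appendix B

*Proof of Lemma 1:* Choose $\eta>0$ smaller than the slack in each hypothesis. Write $v=(v_1^n,v_2^n)$ and $g=g^n$. Call $(v,g)$ *good* if

$$p(v_i^n|g)\le\pi_i:=2^{-n(H(V_i|G)-\eta)}\quad(i=1,2),\qquad p(v|g)\le\pi_{12}:=2^{-n(H(V_1,V_2|G)-\eta)}.$$

By Hoeffding's inequality, the other pairs have exponentially small total probability. The mean of $P_{D_1D_2D_0G^n}$ over the maps is $\mu\times P_{D_0G^n}$. The pairs that are not good contribute at most twice their probability to the distance from this mean.

Fix $g$. Let $P'(d_0,d_1,d_2)$ be the sum of $p(v|g)$ over good $v$ with these three indices. Let $w(d_0)$ be the same sum over good $v$ with index $d_0$.

Two values $v,v'$ that differ in both components give independent indicators in $P'$. In the remaining cases they agree in both components, in the first only, or in the second only. Therefore

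$$\operatorname{Var}P'(d_0,d_1,d_2)\le w(d_0)\left[\frac{\pi_{12}}{N_1N_2}+\frac{\pi_1}{N_1N_2^2}+\frac{\pi_2}{N_1^2N_2}\right].$$

Sum the square roots over the indices, and use $\sum_{d_0}\sqrt{w(d_0)}\le\sqrt{N_0}$. This gives

$$\mathbb E\|P'-\mathbb EP'\|\le\sqrt{N_0\,(N_1N_2\pi_{12}+N_1\pi_1+N_2\pi_2)},$$

which is exponentially small. Averaging over $g$ finishes the proof. ∎

## Appendix C

*Proof of Lemma 2:* For the joint law of the messages, input and outputs, we have $\mathbb EP=\bar P$. This proves the statement about errors.

Take $i=1$ and put $k=|\mathcal M_2||\mathcal T|$. Split $W^n=W'+W''$, where $W'=W^n\mathbf 1\{W^n\le\gamma\nu\}$. This splits

$$P(z^n|m_1)=\frac1k\sum_{m_2,\tau}W^n\big(z^n|x^n(m_1,m_2,\tau)\big)$$

into two parts. The $W''$ part contributes at most $2\xi$ to the expected distance.

The $W'$ part is an average of $k$ independent terms in $[0,\gamma\nu(z^n)]$. Its variance is therefore at most $\gamma\nu(z^n)\bar P(z^n|m_1)/k$. By Cauchy–Schwarz, the square roots of these variances sum over $z^n$ to at most $\sqrt{\gamma/k}$. Average over $m_1$. The case $i=2$ is symmetric. ∎

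## Appendix D

*Proof of Lemma 3:* The equality in (5) follows from memorylessness. For the inequality, note that for either $i$,

$$I(X^N;Z^N)=I(M_1,M_2,T;Z^N)\le I(M_i;Z^N)+H(M_{3-i})+H(T).$$

Neither step uses degradedness.

From now on we use two facts. First, $(A_t,B_t)\to X_t\to(Y_{1t},Y_{2t},Z_t)$ is a Markov chain. Second, $K_t$ determines $Z_s$ for every $s\ne t$, and in particular determines $Q_t$.

**Individual rates.** We have

$$\begin{aligned}
I(M_1;Y_1^N|Z^N)&=\sum_t\big[H(Y_{1t}|Y_1^{t-1},Z^N)-H(Y_{1t}|M_1,Y_1^{t-1},Z^N)\big]\\
&\le\sum_t\big[H(Y_{1t}|Z_t,Q_t)-H(Y_{1t}|Z_t,A_t)\big].
\end{aligned}$$

With (9), this proves the first half of (6). Expanding $Y_2^N$ in reverse order proves the second.

**Sum rate.** Put $J_m=(Y_1^m,Y_{2,m+1}^N)$, so that $J_0=Y_2^N$ and $J_N=Y_1^N$. Define

$$\Sigma_m=I(M_1;J_N)-I(M_1;J_m)+I(M_2;J_0)-I(M_2;J_m)+I(X^N;J_m).$$

The messages are independent, so $I(M_1;J_m)+I(M_2;J_m)\le I(M_1,M_2;J_m)$. Since $J_m$ determines $Z^N$, Fano's inequality gives

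$$\Sigma_m\ge n(R_1+R_2)+I(X^N;Z^N|M_1,M_2)-o(n).$$

The mutual information on the right is nonnegative and equals $n\lambda_n-I(M_1,M_2;Z^N)$. Individual secrecy gives $I(M_1,M_2;Z^N)\le n\min_iR_i+o(n)$. Thus $\Sigma_m/n+o(1)$ is at least the left side of (7).

It remains to bound $\Sigma_m$ from above. As $J_t=(K_t,Y_{1t})$ and $J_{t-1}=(K_t,Y_{2t})$, every variable $C$ satisfies

$$I(C;J_t)-I(C;J_{t-1})=I(C;Y_{1t}|K_t)-I(C;Y_{2t}|K_t)=:\Delta_t(C).$$

Telescoping gives

$$\Sigma_m=\sum_{t>m}\Delta_t(M_1)-\sum_{t\le m}\Delta_t(M_2)+I(X^N;J_m).\tag{10}$$

Since $\Delta_t(X^N)=\Delta_t(X_t)$, it also gives

$$I(X^N;J_m)=I(X^N;Y_1^N)-\sum_{t>m}\Delta_t(X_t)=I(X^N;Y_2^N)+\sum_{t\le m}\Delta_t(X_t).$$

Because $Y_j^{t-1}$ determines $Q_t$,

$$I(X^N;Y_j^N)\le\sum_tI(X_t;Y_{jt}|Q_t)=\sum_t\big[I(K_t;Y_{jt}|Q_t)+I(X_t;Y_{jt}|K_t)\big].$$

Hence, for either $j$,

$$I(X^N;J_m)\le\sum_tI(K_t;Y_{jt}|Q_t)+\sum_{t\le m}I(X_t;Y_{1t}|K_t)+\sum_{t>m}I(X_t;Y_{2t}|K_t).$$

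Insert this into (10). The identities

$$I(X_t;Y_{1t}|K_t)-\Delta_t(M_2)=\beta_t,\qquad I(X_t;Y_{2t}|K_t)+\Delta_t(M_1)=\alpha_t$$

then give (7). ∎

## Appendix E

*Proof of Theorem 1:*

**Boundary points.** Suppose a triple satisfies (8) to within $\epsilon\ge0$. Let $\epsilon'>\epsilon$ be smaller than each positive message rate.

- If $R_1,R_2>0$, then $(R_1-\epsilon',R_2-\epsilon',\rho+2\epsilon')$ satisfies (8) strictly.
- If $R_1>0=R_2$, replace $U$ by $(\emptyset,V_1,\emptyset)$. Then (8) reduces to $R_1\le E_1$ and $\rho\ge\Lambda$, with $E_1$ and $\Lambda$ unchanged. The triple $(R_1-\epsilon',0,\rho+\epsilon')$ satisfies both strictly. The case $R_2>0=R_1$ is symmetric.
- The triples $(0,0,\rho)$ are trivially achievable and lie in $\mathcal R$.

It follows that a triple lies in $\mathcal R$ if, for every $\epsilon>0$, it satisfies (8) to within $\epsilon$ for some distribution. It also follows that we need only prove achievability under strict inequalities.

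For the deterministic statement, (8c) follows from (8b) and $\Gamma\le\Lambda$. We then use $(R_1-\epsilon',R_2-\epsilon',0)$ with small $\epsilon'$.

Assume first that $R_1,R_2>0$ and that (8) holds with slack at least $3\delta>0$. Take $|\mathcal M_i|=\lceil2^{nR_i}\rceil$ and $|\mathcal T|=\lceil2^{n\rho}\rceil$. In particular, $|\mathcal T|=1$ when $\rho=0$.

**Sequence generation and binning.** Let $(Q^n,U^n,X^n,Y_1^n,Y_2^n,Z^n)$ be i.i.d. Using five independent, uniformly random maps, define

$$F_0=\phi_0(U_0^n),\qquad F_i=\phi_i(V_i^n),\qquad M_i=\psi_i(V_i^n)\in\mathcal M_i\qquad(i=1,2).$$

The index $F_j$ takes $\lceil2^{nr_j}\rceil$ values, where

$$r_0=\min_jH(U_0|Y_j,Q),\qquad r_i=H(V_i|Y_i,Q)-r_0+\delta.$$

Since $H(U|Q)-S_j=H(U_0|Y_j,Q)+\sum_iH(U_i|U_0,Y_i,Q)$, we obtain

$$r_i\ge H(U_i|U_0,Y_i,Q)+\delta,\qquad r_0+r_1+r_2=H(U|Q)-S+2\delta.\tag{11}$$

Write $F=(Q^n,F_0,F_1,F_2)$. Its value will later be fixed as part of the code.

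**Decoding.** Receiver $i$ lists all $v_i^n=(u_0^n,u_i^n)$ with

$$p(v_i^n|y_i^n,q^n)\ge2^{-n(H(V_i|Y_i,Q)+\delta/2)},\qquad p(u_i^n|u_0^n,y_i^n,q^n)\ge2^{-n(H(U_i|U_0,Y_i,Q)+\delta/2)}.$$

If exactly one listed sequence matches $(F_0,F_i)$, the receiver outputs its image under $\psi_i$. Otherwise it outputs a fixed message.

**Analysis of the probability of error.** The true sequence is listed except with exponentially small probability.

There are at most $2^{n(r_0+r_i-\delta/2)}$ listed sequences with a wrong $u_0^n$, and each matches with probability at most $2^{-n(r_0+r_i)}$. By (11), there are at most $2^{n(r_i-\delta/2)}$ wrong listed sequences with the true $u_0^n$, and each matches with probability at most $2^{-nr_i}$. The mean error probability is thus exponentially small.

**Analysis of uniformity and individual secrecy.** From (8a)–(8c) and (11), for $i=1,2$,

$$\begin{aligned}
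r_0+r_i+R_i&<H(V_i|Z,Q)\le H(V_i|Q),\\
r_0+r_1+r_2+R_1+R_2&<H(U|Q),\\
r_0+r_1+r_2+R_i&<H(U|Z,Q).
\end{aligned}$$

Condition on $\phi_0$ and apply Lemma 1 with $D_0=F_0$ in three ways:

1. $G=Q$, $D_1=(F_1,M_1)$ and $D_2=(F_2,M_2)$;
2. $G=(Z,Q)$, $D_1=(F_1,M_1)$ and $D_2=F_2$;
3. $G=(Z,Q)$, $D_1=F_1$ and $D_2=(F_2,M_2)$.

The displayed inequalities supply the hypotheses in each case. By marginalization and the triangle inequality,

$$\mathbb E\|P_{M_1M_2F}-\mu\times P_F\|\quad\text{and}\quad\mathbb E\|P_{M_iZ^nF}-\mu\times P_{Z^nF}\|\quad(i=1,2)$$

are exponentially small.

**Fixing the codebooks.** Put $\gamma=2^{n(\Lambda+\delta)}$. By Hoeffding's inequality, the event

$$\mathcal E=\{W^n(Z^n|X^n)>\gamma\,p(Z^n|Q^n)\}$$

has exponentially small probability. Let $\tilde P$ be the conditional law given the maps and $F$. By the preceding bounds,

$$\theta=\|\tilde P_{M_1M_2}-\mu\|+\sum_i\|\tilde P_{M_iZ^n}-\mu\times\tilde P_{Z^n}\|+\sum_i\tilde P\{\hat M_i\ne M_i\}+\tilde P(\mathcal E)$$

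has exponentially small mean. Fix maps and a value of $F$ for which $\theta$ is at most its mean. The sequences $v_i^n$ matching $(F_0,F_i)$ now form receiver $i$'s Marton codebook, and $\psi_i$ divides it into subcodebooks.

Both $F$ and the messages are functions of $(Q^n,U^n)$. So under $\tilde P$, given $X^n$ and the messages, the outputs still follow the channel law.

Feed independent uniform messages to the stochastic encoder $\tilde P(x^n|m_1,m_2)$, defined arbitrarily on pairs of probability zero. The resulting law $\bar P$ of the messages, input and outputs is within $\theta$ of $\tilde P$.

**Preselection.** Apply Lemma 2 with $\nu=p(\cdot|q^n)$. Here $\xi\le2\theta$, and (8d) gives $\gamma/(|\mathcal M_{3-i}||\mathcal T|)\le2^{-2n\delta}$. Some choice of codewords therefore makes both error probabilities and both distances

$$\epsilon_i=\|P_{M_iZ^n}-\mu\times P_{Z^n}\|$$

exponentially small.

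Two distributions on a set $\mathcal A$ at distance $\epsilon\le\frac12$ have entropies within $\epsilon\log(|\mathcal A|/\epsilon)$ of each other [17, Lemma 2.7]. Hence

$$I(M_i;Z^n)\le\epsilon_i\log\frac{|\mathcal M_i||\mathcal Z|^n}{\epsilon_i}\to0.$$

**One zero rate.** Suppose $R_2=0$, $U_0=U_2=\emptyset$, $R_1<E_1$ and $\rho>\Lambda$. Use the same construction with $F_0,F_2,M_2$ constant. Apply Lemma 1 with both sources equal to $V_1$ and with $N_0=N_2=1$. The only condition needed is then $r_1+R_1<H(V_1|Z,Q)$, which holds for small $\delta$. The remaining steps are unchanged. ∎

## Appendix F

*Proof of Theorems 2–4:* Theorem 1 gives $\mathcal R\subseteq\mathcal C$. For the converses, take a sequence of codes achieving $(R_1,R_2,\rho)$.

We will choose a tuple $(Q_t,U_t,X_t)$ for each use $t$. These tuples are combined as follows. In each component, pick one of its $n$ uses uniformly at random and include that index in $Q$. Make the tuples of different components independent. Each of $E_1,E_2,S_1,S_2,\Gamma,\Lambda$ is then $1/n$ times the sum of its per-use values. In particular, $\Gamma\le\Lambda=\lambda_n$.

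By the first step of Appendix E, it suffices to verify (8) to within $o(1)$. In every case, (8d) follows from (5).

**Theorem 2(a).** Order the uses according to the rows of the table below, and choose $U_t$ as shown. We omit $t$ and write $\kappa_j=I(K;Y_j|Q)$. The function $g(X)$ is the original deterministic output, before $Z$ is adjoined to it.

| Type of component | $(U_0,U_1,U_2)$ | $S_1$ | $S_2$ |
|---|---|---|---|
| $Y_1$ deterministic | $(K,g(X),B)$ | $=\kappa_1+\beta$ | $=\kappa_2+\beta$ |
| $Y_1$ more capable | $(B,X,\emptyset)$ | $\ge\kappa_1+\alpha$ | $=\kappa_2+\beta$ |
| $Y_2$ more capable | $(A,\emptyset,X)$ | $=\kappa_1+\alpha$ | $\ge\kappa_2+\beta$ |
| $Y_2$ deterministic | $(K,A,g(X))$ | $=\kappa_1+\alpha$ | $=\kappa_2+\alpha$ |

In the first row, $Y_1$ contains $g(X)$ and depends on $X$ only through $g(X)$. Hence

$$S_j=\kappa_j+H(g(X)|K)+I(B;Y_2|K)-I(g(X);B|K)=\kappa_j+I(B;Y_2|K)+H(g(X)|B),$$

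which equals $\kappa_j+\beta$.

In the second row, $S_2=I(B;Y_2|Q)+I(X;Y_1|B)=\kappa_2+\beta$. Applying the more capable property for each value of $A$ gives

$$S_1=I(X;Y_1|Q)=\kappa_1+I(A;Y_1|K)+I(X;Y_1|A)\ge\kappa_1+\alpha.$$

In both rows,

$$E_1=I(X;Y_1|Z,Q)\ge I(A;Y_1|Z,Q),\qquad E_2=I(B;Y_2|Z,Q).\tag{12}$$

The last two rows are symmetric to these. Thus (6) gives (8a).

In each of the last two columns, all entries with $\beta$ precede all entries with $\alpha$. For each $j$, apply (7) with $m$ at the point where the column of $S_j$ changes. This gives (8b) and (8c) for both $S_1$ and $S_2$.

**Theorem 3.** The inclusion of the right side in $\mathcal C$ is immediate. For the other inclusion, take $L=1$ and pass to a subsequence on which $\lambda_n\to\lambda$. By symmetry, assume $R_1\ge R_2$.

Suppose first that $\lambda\ge R_2$. Choose $U_t=(B_t,X_t,\emptyset)$, as in coding for degraded message sets [18]. Neither (12) nor the identity $S_2=\kappa_2+\beta$ used the more capable property. So (6) gives (8a), and (7) with $(j,m)=(2,N)$ gives (8b) and (8c) for $S_2$. For $S_1$, we have

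$$S_1=I(X;Y_1|Q)=E_1+\lambda_n\ge R_1+\lambda-o(1).$$

This gives (8c) because $R_1$ is the larger rate, and (8b) because $\lambda\ge R_2$. The triple lies in $\mathcal R$.

Suppose instead that $\lambda<R_2$, and fix $0<\epsilon<R_2-\lambda$. On the $n$-fold extension of the channel, take $Q=U_0=\emptyset$, $U_i=M_i$, and the code's input. Fano's inequality and secrecy give

$$E_i\ge nR_i-o(n),\qquad S\ge n(R_1+R_2)-o(n),\qquad \Lambda=n\lambda_n.$$

For large $n$ in the subsequence, the deterministic part of Theorem 1 applies to the pair $n(R_1-\epsilon,R_2-\epsilon)$. Letting $\epsilon\to0$ shows that $(R_1,R_2)\in\mathcal C_{\rm det}$.

**Theorem 2(b).** By (6) and the hypothesis, applied for each value of $Q_t$,

$$R_k\le\frac1n\sum_t\big[I(X_t;Y_{kt}|Q_t)-I(X_t;Z_t|Q_t)\big]+o(1)\le\lambda_n+o(1).$$

Thus $\lambda\ge\min_iR_i$, and the first case in the proof of Theorem 3 always applies.

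**Theorem 2(c).** Here we use the original outputs and write $Y=(Y_1,Y_2)$. Take $Q_t=Z^{t-1}$ and $U_t=(\emptyset,Y_{1t},Y_{2t})$. Then

$$E_i=H(Y_i|Z,Q),\qquad S=H(Y|Q),\qquad S-\Gamma=H(Y|Z,Q)\ge E_i.$$

By (9), $nR_i\le H(Y_i^n|Z^n)+o(n)\le nE_i+o(n)$. This gives (8a) and (8c).

Degradedness makes $Z^{t-1}$ independent of $Y_t$ given $Y^{t-1}$. So Fano's inequality gives

$$n(R_1+R_2)-o(n)\le H(Y^n)=\sum_tH(Y_t|Y^{t-1},Z^{t-1})\le nS,$$

which is (8b).

**Theorem 4.** Let $\mathcal C'$ and $\mathcal R'$ refer to the modified channel. The modification only strengthens receivers and weakens the eavesdropper, so $\mathcal C\subseteq\mathcal C'$. By Theorem 2(a), $\mathcal C'=\mathcal R'$. It remains to show that $\mathcal C'\subseteq\mathcal C$.

Take a triple in $\mathcal C'$ and repeat the proof of Theorem 2(a) with one change. In each modified component, with stronger receiver $k$, choose $U_k=X$ and $U_0=U_{3-k}=\emptyset$.

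For such a use, $S_1=S_2=I(X;Y_k|Q)$. By degradedness, this is at least both $\kappa_1+\alpha$ and $\kappa_2+\beta$, as the two middle rows of the table require. Also $E_k=I(X;Y_k|Z,Q)$. The weaker receiver's output is now $Z$, so its term in (6) is zero, as is $E_{3-k}$. Hence, for every $\epsilon>0$, a product distribution of this form satisfies (8) for the modified channel to within $\epsilon$.

Now evaluate the six quantities $E_1,E_2,S_1,S_2,\Gamma,\Lambda$ on the original channel. In the modified components they do not involve the weaker receiver. They can therefore change only where $Z$ was replaced. On the modified channel, such a component contributes

$$E_1=E_2=0,\qquad S_1=S_2=\Gamma=\Lambda=s:=I(X;Y_k|Q).$$

Pass to the $\ell$-fold extension of the original channel. Since $s$ is at most the capacity of $X\to Y_k$, the channel coding theorem gives an input $X^\ell$ with at most $2^{\ell s}$ values and $I(X^\ell;Y_k^\ell)=\ell s-o(\ell)$. The original eavesdropper then satisfies

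$$I(X^\ell;Y_k^\ell)\le I(X^\ell;Z^\ell)\le\ell s.$$

Taking $U_k=X^\ell$, with the other auxiliary variables constant, reproduces $\ell$ times the six contributions up to $o(\ell)$. In all other components, use $\ell$ independent copies of the chosen distribution.

For large $\ell$, the triple $\ell(R_1,R_2,\rho)$ thus satisfies (8) for the extended original channel to within $2\ell\epsilon$. By Theorem 1 and the first step of Appendix E, $\mathcal C$ contains a point within $O(\epsilon)$ of $(R_1,R_2,\rho)$. Since $\mathcal C$ is closed, it contains the triple. ∎
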